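\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Exactly reachable distributions under an unhedgeable interest rate, with applications to monotone mean-variance problems}
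\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which terminal distributions a scalar linear stochastic control system can reach exactly when there may be fewer controls than Brownian motions. The coefficients are random, the interest rate is only in BMO, the other coefficients are bounded, and the control enters the noise nondegenerately. Suppose that the risk premium stays away from zero near maturity and that the zero-coupon bond can be super-replicated. We prove that the set of reachable distributions is Wasserstein closed for every initial state if and only if the lower and upper hedging prices of the bond both converge to one at maturity. The set is then stable under mean-preserving spreads and is described by linear inequalities for quantile functions, and every coercive, upper semicontinuous, law-invariant criterion has an optimal control. For portfolio selection with a rate bounded from below, all this holds if and only if a fair coin toss can be reached from zero capital. Under the same condition on the risk premium, and for a nonzero initial state, the equivalence of the monotone and classical mean-variance problems extends to all law-invariant criteria that are nondecreasing in cash if and only if the bond is replicable. Finally, the monotone mean-variance problem has an optimal control when the bond can be super-replicated, and may have none otherwise.
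\end{abstract}
\textbf{MSC-classification}: 93E20, 93B03, 91G10, 60E15, 60H30.

\section{Introduction}

Mean-variance (MV) preferences can rank a payoff below a smaller one. Maccheroni et al.\ \cite{MMRT} repaired this by passing to the monotone hull, the monotone mean-variance (MMV) functional, whose maximization is a robust control problem. In continuous time the repair often changes nothing. Trybu{\l}a and Zawisza \cite{TZ} found that the two problems have the same solution in a factor model, and Strub and Li \cite{SL} proved this for continuous prices. Constraints are treated in \cite{DuS,SZ,HSX} and reinsurance in \cite{SX}. For markets with jumps, where the solutions can differ, see \cite{C,LLP,CRS}. All these works use an asset whose terminal value is known in advance. Hu, Shi and Xu \cite{HSX} asked what happens when the interest rate is random. Chen, Hua and Luo \cite{CHL} proved that the two problems still agree in a complete market, even for an unbounded rate in BMO.

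Both criteria depend only on the distribution of the terminal state. So behind the comparison lies a question that does not involve preferences: which distributions can be reached? In a complete market the answer goes back to Dybvig \cite{D}, and it is the basis of the quantile formulation of He and Zhou \cite{HZ}, which also covers incomplete markets with deterministic coefficients. For general incomplete markets, Jouini and Kallal \cite{JK} and Bernard and Sturm \cite{BS} relax the problem by accepting any payoff that is below the target in convex order. Such a payoff need not have the target distribution. The existence theorem of \cite{RR} for nonconcave criteria in incomplete diffusion markets uses a weak formulation. In control theory, reaching every random variable requires a rank condition that amounts to completeness \cite{P}, and steering to Gaussian distributions is studied in \cite{CGP,GLZ}.

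In this paper, we consider the state equation of \cite{CHL},
$$
dX_t=(A_tX_t+u_t'B_t)\,dt+(X_tC_t'+u_t'D_t)\,dW_t,
$$
with $A$ in BMO and $B,C,D$ bounded, but we only require $DD'$ to be uniformly positive definite. The constant payoff $1$, which we call the bond, need no longer be reachable. Our main result is Theorem \ref{main}. Assume that $B$ stays away from zero near maturity. If the lower and upper hedging prices of the bond converge to $1$ at maturity, then every mean-preserving spread of a reachable distribution is reached \emph{exactly}, from the same initial state, by a square-integrable control on the given filtration. If the bond can be super-replicated, this condition is also necessary. The conclusion is equivalent to closedness of the reachable set, to its description by signed pricing kernels, and to the existence of optimal controls for all coercive, upper semicontinuous, law-invariant criteria, concave or not.

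In portfolio selection the condition holds for every bounded rate, however incomplete the market, and for every BMO rate in a complete market. It can fail when the rate is both unbounded and unhedgeable, and Corollary \ref{factor} gives a family of models where it fails exactly then. For rates bounded from below it reduces to one test: whether a fair coin toss is reachable from zero capital.

We then return to the robust problem. Under the same condition on $B$, the equivalence found in \cite{CHL} is not special to the variance and does not need completeness. It holds for all law-invariant criteria that are nondecreasing in cash when the bond is replicable and, for a nonzero initial state, only then (Theorem \ref{hull}). We also show that the existence of an optimal control, proved in \cite{CHL} for complete markets, can fail in an incomplete market with a BMO rate (Theorem \ref{nonexistence}).

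The main technique is a perturbation on a short interval $[T-\eps,T]$. One-sided hedges of the bond, killed at their first meeting with the state, leave room for a gamble that does not enlarge either tail. They move the mean by $o(\sqrt\eps)$, while the gamble moves it by order $\sqrt\eps$ in either direction, so the mean can be kept fixed. The proof is finished by the Baire category method for differential inclusions \cite{Ce}, in the form using points of continuity \cite{K}. This argument gives no formula for the control. We do not treat jumps or trading constraints, and the BMO assumption excludes Vasicek and Cox--Ingersoll--Ross rates.

Section \ref{s2} sets up the problem. Section \ref{s3} describes the reachable distributions. Section \ref{s4} draws the consequences for the robust control problem, and Section \ref{s5} contains the applications to portfolio selection.

\section{Formulation of the problem}\label{s2}

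Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\F_T,\PP)$, where $\{\F_t\}_{t\le T}$ is its augmented filtration. All processes are progressively measurable. We write $\E_t$ for conditional expectation given $\F_t$, a prime for transposition, and $\|\cdot\|_2$ for the norm of $L^2=L^2(\Omega,\F_T,\PP)$. For processes on a given time interval, put
$$
\|u\|^2=\E\int|u_s|^2ds,\qquad \|X\|_*^2=\E\sup_s|X_s|^2,\qquad
\|A\|_{\mathrm{BMO}}^2=\sup_\tau\Big\|\E_\tau\int_\tau^TA_s^2ds\Big\|_\infty ,
$$
where $\tau$ runs over stopping times. The letter $K$ denotes a positive constant that may change from line to line.

Let $1\le m\le n$, and let $\Pi$ be the Hilbert space of $\R^m$-valued processes on $[0,T]$ with $\|u\|<\infty$. For $x\in\R$ and $u\in\Pi$, the state $X^{x,u}$ solves
\begin{equation}\label{SDE}
dX_t=(A_tX_t+u_t'B_t)\,dt+(X_tC_t'+u_t'D_t)\,dW_t
\end{equation}
with $X_0=x$. The first assumption below is in force throughout. The second is used only where stated.

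\medskip
\noindent\textbf{Assumption (A).} The process $A$ is real-valued and $\|A\|_{\mathrm{BMO}}<\infty$. The processes $B$, $C$, $D$ are bounded, with values in $\R^m$, $\R^n$, $\R^{m\times n}$, and $DD'\ge\delta I_m$ for a constant $\delta>0$.

\smallskip
\noindent\textbf{Assumption (B).} $\liminf_{t\uparrow T}|B_t|>0$ almost surely.
\medskip

For $m=n$, (A) is the assumption of \cite{CHL}. Assumption (B) holds, for example, if $B$ is continuous at $T$ and $B_T\neq0$ almost surely.

Let $\X_t$ be the linear space of solutions of \eqref{SDE} on $[t,T]$ with initial value in $L^2(\F_t)$ and square-integrable control. The control of $X\in\X_t$ is denoted by $u^X$. The forward estimate in the next lemma is as in \cite[Lemma 2.1]{CHL}, which rests on \cite{DT}.

\begin{lemma}\label{state}
Under assumption (A), equation \eqref{SDE} has a unique solution for every initial value in $L^2(\F_t)$ and every square-integrable control. There is a constant $K$, independent of $t$, such that every $X\in\X_t$ satisfies
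\begin{equation}\label{iso}
\|X\|_*+\|AX\|\le K\big(\|X_t\|_2+\|u^X\|\big),\qquad \|X_t\|_2+\|u^X\|\le K\|X_T\|_2 .
\end{equation}
In particular, $\{X^{x,u}_T:u\in\Pi\}$ is a closed affine subspace of $L^2$.
\end{lemma}
\begin{proof}
We work on an interval $[s,s+h]$. For a continuous adapted process $Y$, let $\tau_y$ be the first time in this interval at which $Y^2\ge y$, with $\tau_y=\infty$ if there is none. Then
$$
\|AY\|^2\le\int_0^\infty\E\Big[\one_{\{\tau_y<\infty\}}\int_{\tau_y}^TA_v^2dv\Big]dy\le\|A\|^2_{\mathrm{BMO}}\|Y\|_*^2 .
$$
By the Cauchy--Schwarz and Doob inequalities, the Picard map of \eqref{SDE} has Lipschitz constant $K\sqrt h$ for $\|\cdot\|_*$. Taking $h$ small and iterating gives existence, uniqueness and the first estimate.

For the second, put $u=u^X$ and
$$
R=\Big\|\int_s^{s+h}|A_vX_v+u_v'B_v|\,dv\Big\|_2\le K\sqrt h\,(\|X\|_*+\|u\|).
$$
Since $X_v=\E_v[X_{s+h}-\int_v^{s+h}(AX+u'B)\,dw]$, Doob's inequality gives $\|X\|_*\le2(\|X_{s+h}\|_2+R)$. It\^o's isometry gives $\sqrt\delta\,\|u\|\le\|X_{s+h}\|_2+K\|X\|_*+R$. Hence $\|X\|_*+\|u\|\le K(\|X_{s+h}\|_2+R)$. For small $h$ the term $R$ is absorbed on the left, and we iterate backwards from $T$.
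\end{proof}

The space $\X_t$ is stable under multiplication by bounded $\F_t$-measurable variables. It is also stable under \emph{switching}. Suppose that $X,Y\in\X_t$, that $\tau$ is a stopping time with values in $[t,T]\cup\{\infty\}$, and that $X_\tau=\chi Y_\tau$ on $\{\tau\le T\}$, where $\chi$ is bounded and $\F_\tau$-measurable. Then the process equal to $X$ before $\tau$ and to $\chi Y$ from $\tau$ on belongs to $\X_t$. In particular, a state can be killed at its first zero.

For a bounded $\R^n$-valued process $\eta$ with $D\eta=-B$, let
$$
dZ^\eta_t=Z^\eta_t\big(-(A_t+C_t'\eta_t)\,dt+\eta_t'dW_t\big),\qquad Z^\eta_0=1 .
$$
This equation is again of the form \eqref{SDE}, so $\|Z^\eta\|_*<\infty$, and $Z^\eta>0$. For $X\in\X_t$, It\^o's formula shows that $Z^\eta X$ is a local martingale. Its supremum is integrable, so
\begin{equation}\label{mart}
Z^\eta_sX_s=\E_s[Z^\eta_TX_T],\qquad t\le s\le T .
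\end{equation}
We write $Z$ for the choice $\eta=-D'(DD')^{-1}B$. From $\E[Z_TX_T^{x,u}]=x$ we get
\begin{equation}\label{mean}
|\E X_T^{x,u}|\le K\Big(|x|+\sqrt{\Var X_T^{x,u}}\Big).
\end{equation}

We call the bond \emph{replicable} if $X_T=1$ for some $X\in\X_0$, and \emph{super-replicable} if $X_T\ge1$ for some $X\in\X_0$. Its lower and upper hedging prices at time $t<T$ are
$$
\underline P_t=\esssup\{X_t:X\in\X_t,\ X_T\le1\},\qquad
\overline P_t=\essinf\{X_t:X\in\X_t,\ X_T\ge1\},
$$
with $\essinf\emptyset=\infty$. By \eqref{mart} and martingale convergence,
\begin{equation}\label{between}
\underline P_t\le\frac{\E_t[Z_T]}{Z_t}\le\overline P_t,\qquad \lim_{t\uparrow T}\frac{\E_t[Z_T]}{Z_t}=1 .
\end{equation}
We say that the bond is \emph{pulled to par} if
\begin{equation}\label{par}
\underline P_t\to1\quad\text{and}\quad\overline P_t\to1\qquad\text{in probability as }t\uparrow T. \tag{P}
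\end{equation}

Let $\mathcal P_2$ be the set of distributions on $\R$ with finite second moment, with the Wasserstein distance $\mathcal W_2$. For $\mu\in\mathcal P_2$, let $Q_\mu$ be its quantile function and put $\psi_\mu(y)=\int(y-z)^+\mu(dz)$. We write $\nu\preceq\mu$ if $\nu$ and $\mu$ have the same mean and $\psi_\nu\le\psi_\mu$. This is the convex order: it is equivalent to $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi$. We then call $\mu$ a \emph{mean-preserving spread} of $\nu$. In this notation a random variable stands for its law. We shall compare the two sets
$$
\cR(x)=\{\Law(X^{x,u}_T):u\in\Pi\},\qquad
\widehat\cR(x)=\{\mu\in\mathcal P_2:X_T^{x,u}\preceq\mu\text{ for some }u\in\Pi\}.
$$

\section{Reachable distributions}\label{s3}

\subsection{Approximate reachability}

We first identify the closure of $\cR(x)$. The space of \emph{signed pricing kernels} is
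$$
\mathcal Z=\{\zeta\in L^2:\E[\zeta X_T^{0,u}]=0\text{ for all }u\in\Pi\}.
$$
Part (iii) below is the analogue, without a bond and without free disposal, of the duality for the relaxed problem in \cite{JK,BS}.

\begin{lemma}\label{closure}
Under assumption (A), the following hold for every $x\in\R$.
\begin{itemize}
\item[(i)] If $\mu_j\in\widehat\cR(x)$ have bounded second moments and converge weakly to $\mu$, then $\mu\in\widehat\cR(x)$.
\item[(ii)] $\widehat\cR(x)$ is the $\mathcal W_2$-closure of $\cR(x)$.
\item[(iii)] A distribution $\mu\in\mathcal P_2$ belongs to $\widehat\cR(x)$ if and only if
\begin{equation}\label{dual}
x\,\E[\zeta X_T^{1,0}]\le\int_0^1Q_\zeta(s)Q_\mu(s)\,ds\qquad\text{for all }\zeta\in\mathcal Z .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $X_T^{x,u_j}\preceq\mu_j$. By \eqref{iso} the controls $u_j$ are bounded. Along a subsequence they converge weakly to some $u$, and then $X_T^{x,u_j}\to X_T^{x,u}$ weakly in $L^2$. The map $\xi\mapsto\psi_\xi(y)$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. By uniform integrability, the means of $\mu_j$ converge to that of $\mu$, and $\psi_{\mu_j}(y)\to\psi_\mu(y)$. Thus $X_T^{x,u}\preceq\mu$.

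(ii) By (i), $\widehat\cR(x)$ is closed. Let $X=X^{x,u}$ and $X_T\preceq\mu$. On an auxiliary extension of the space, let $N$ be standard normal and independent of $\F_T$. By Strassen's theorem \cite{S}, two distributions in convex order have a martingale coupling. So there is a Borel function $f$ with $\E f(y,N)=0$ for all $y$, such that $X_T+f(X_T,N)$ has law $\mu$. Expand $f$ in the Hermite polynomials $H_j$ and approximate it in $L^2(\Law(X_T)\otimes\Law(N))$. This reduces the claim to the case
$$
f(y,z)=\sum_{j=1}^Ja_j(y)H_j(z),\qquad a_j\text{ bounded and continuous}.
$$

Fix a unit vector $e_0\in\R^m$ and put $e=e_0/|D'e_0|$. Then $e$ is bounded and $\beta=\int e'D\,dW$ is a Brownian motion. Let $t=T-\eps$ and $N_\eps=(\beta_T-\beta_t)/\sqrt\eps$. Each $H_j(N_\eps)$, $j\ge1$, is a stochastic integral with respect to $\beta$ over $[t,T]$. Hence $f(X_t,N_\eps)=\int_t^Tw\,d\beta$, with $\|w\|$ bounded uniformly in $\eps$. Let $Y\in\X_t$ start from $0$ with control $we$. By \eqref{iso},
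$$
\|Y_T-f(X_t,N_\eps)\|_2=\Big\|\int_t^T(AY+we'B)\,ds+\int_t^TYC'dW\Big\|_2\le K\sqrt\eps .
$$
Thus the reachable variable $X_T+Y_T$ differs from $X_t+f(X_t,N_\eps)$ by $o(1)$ in $L^2$. The latter has the same law as $X_t+f(X_t,N)$, which converges in $L^2$ to $X_T+f(X_T,N)$.

(iii) The set $\mathcal O=\{\xi\in L^2:\xi\preceq\mu\}$ is convex, closed and bounded, hence weakly compact. We use the classical identity
$$
\max_{\xi\in\mathcal O}\E[\zeta\xi]=\int_0^1Q_\zeta Q_\mu\,ds,\qquad\zeta\in L^2
$$
(see \cite{FS}). The upper bound follows from the Hardy--Littlewood inequality and from $\int_s^1Q_\xi\le\int_s^1Q_\mu$, which is an equality at $s=0$. It is attained by a variable with law $\mu$ that is comonotone with $\zeta$, and such a variable exists because the space is atomless.

If $\mathcal O$ contains some $X_T^{x,u}=xX_T^{1,0}+X_T^{0,u}$, then \eqref{dual} follows. Otherwise, strict separation gives $\zeta\in L^2$ with $\max_{\xi\in\mathcal O}\E[\zeta\xi]<\inf_u\E[\zeta X_T^{x,u}]$. The infimum is finite, so $\zeta\in\mathcal Z$, and \eqref{dual} fails.
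\end{proof}

Call a criterion $\Phi:\mathcal P_2\to[-\infty,\infty)$ \emph{regular} if it is upper semicontinuous along weakly convergent sequences with bounded second moments, and coercive in the sense that
$$
\Phi(\mu)\le K\Big(1+\Big|\int z\,\mu(dz)\Big|\Big)-\frac{\Var(\mu)}K
$$
for some $K$. Neither concavity nor monotonicity is required.

\begin{corollary}\label{equiv}
Under assumption (A), the following are equivalent for each $x\in\R$.
\begin{itemize}
\item[(a)] $\cR(x)$ contains all mean-preserving spreads of its elements, that is, $\cR(x)=\widehat\cR(x)$.
\item[(b)] $\cR(x)$ is closed for $\mathcal W_2$.
\item[(c)] $\cR(x)$ is the set of all $\mu\in\mathcal P_2$ satisfying \eqref{dual}.
\item[(d)] For every regular $\Phi$, the supremum $\sup_{u\in\Pi}\Phi(X_T^{x,u})$ is attained.
\end{itemize}
\end{corollary}
\begin{proof}
Lemma \ref{closure} gives the equivalence of (a), (b) and (c). Assume (a), and let $\Phi$ be regular with supremum larger than $-\infty$. By \eqref{mean}, the laws in a maximizing sequence have bounded second moments. A weak limit point lies in $\cR(x)$ by Lemma \ref{closure}(i), and it is a maximizer. Conversely, for $\mu$ in the closure of $\cR(x)$, apply (d) to the regular criterion $-\mathcal W_2(\cdot,\mu)^2$. This gives (b).
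\end{proof}

\subsection{Exact reachability}

We now find out when these properties hold. The first lemma turns \eqref{par} into a statement about a fixed pair of hedges.

\begin{lemma}\label{hedges}
Assume (A) and \eqref{par}. For every $\kappa>0$ there are $t_0<T$ and $\underline N,\overline N\in\X_{t_0}$ such that
$$
\underline N_T\le1\le\overline N_T,\qquad \PP(\overline N_T-\underline N_T>\kappa)<\kappa .
$$
\end{lemma}
\begin{proof}
The families defining $\underline P_t$ and $\overline P_t$ are stable under pasting on sets in $\F_t$. So each essential bound is a monotone limit of members of its family, if the family is nonempty. By \eqref{par}, there are therefore $t_j\uparrow T$ and $\underline N^j,\overline N^j\in\X_{t_j}$ with $\underline N^j_T\le1\le\overline N^j_T$ and $\overline N^j_{t_j}-\underline N^j_{t_j}\to0$ in probability. By Jensen's inequality and \eqref{mart},
$$
\E\big[1\wedge Z_T(\overline N^j_T-\underline N^j_T)\big]\le\E\big[1\wedge Z_{t_j}(\overline N^j_{t_j}-\underline N^j_{t_j})\big]\longrightarrow0 .
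$$
Since $Z_T>0$, the claim follows.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{perturb}
Assume (A), (B) and \eqref{par}. Suppose that $X_T^{x,u}\preceq\mu\in\mathcal P_2$ and $\Law(X_T^{x,u})\ne\mu$. Then for all small $\eps>0$ there is $v^\eps\in\Pi$, vanishing outside $[T-\eps,T]$, such that
$$
X_T^{x,u+v^\eps}\preceq\mu,\qquad 0<\liminf_{\eps\downarrow0}\|v^\eps\|\le\limsup_{\eps\downarrow0}\|v^\eps\|<\infty .
$$
\end{lemma}
\begin{proof}
Write $X=X^{x,u}$. The proof has four steps.

\textbf{Step 1: an interval with slack.} The function $g=\psi_\mu-\psi_{X_T}$ is continuous, nonnegative and not identically zero, and it tends to zero at $\pm\infty$. On each component of the complement of the support of $X_T$, the function $\psi_{X_T}$ is affine, so $g$ is convex there. If $g$ vanished on the support, it would therefore vanish everywhere. Hence $g(k)>0$ for some $k$ in the support. Choose $a>0$ and $g_0>0$ such that
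$$
g\ge g_0\quad\text{on }[k_-,k_+],\qquad k_\pm=k\pm4a ,
$$
and put $p=\PP(|X_T-k|<a)>0$.

Apply Lemma \ref{hedges}. Let $U=k_+\underline N$ if $k_+\ge0$ and $U=k_+\overline N$ otherwise. Let $L=k_-\overline N$ if $k_-\ge0$ and $L=k_-\underline N$ otherwise. If $\kappa$ is small enough, then
$$
U_T\le k_+,\qquad L_T\ge k_-,\qquad\PP(U_T>k_+-a,\ L_T<k_-+a)\ge1-p/2 .
$$
The states $\Delta^+=U-X$ and $\Delta^-=X-L$ belong to $\X_{t_0}$, and both exceed $2a$ at time $T$ with probability at least $p/2$. They are fixed from now on.

\textbf{Step 2: two barriers.} Let $t=T-\eps>t_0$ and $\Omega_\eps=\{\Delta^+_t>a,\ \Delta_t^->a\}$. By continuity of the paths, $\liminf_{\eps\downarrow0}\PP(\Omega_\eps)\ge p/2$. Let $V^\pm\in\X_t$ be the state $\one_{\Omega_\eps}\Delta^\pm/\Delta^\pm_t$, killed at its first zero. Then
$$
V_t^\pm=\one_{\Omega_\eps},\qquad 0\le aV^\pm\le\max(\Delta^\pm,0),\qquad a|u^{V^\pm}|\le|u^{\Delta^\pm}| .
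$$
In particular,
\begin{equation}\label{room}
0\le aV_T^+\le(k_+-X_T)^+,\qquad0\le aV_T^-\le(X_T-k_-)^+ .
\end{equation}
The processes $A\Delta^\pm$ and $u^{\Delta^\pm}$ are square integrable by \eqref{iso}, and they do not depend on $\eps$. Their norms on $[T-\eps,T]$ thus tend to zero. With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{small}
\|u^{V^\pm}\|=o(1),\qquad\E\int_t^T\big(|A|V^\pm+|B||u^{V^\pm}|\big)ds=o(\sqrt\eps).
\end{equation}
Taking expectations in \eqref{SDE} now gives
\begin{equation}\label{meanV}
\E V_T^\pm=\PP(\Omega_\eps)+o(\sqrt\eps).
\end{equation}
Moreover,
\begin{equation}\label{stay}
\PP\Big(\Omega_\eps\cap\Big\{\min_{[t,T]}V^+\le\tfrac12\Big\}\Big)\le\PP\Big(\max_{s\in[t,T]}|\Delta_s^+-\Delta_t^+|\ge\tfrac a2\Big)\longrightarrow0 .
\end{equation}

\textbf{Step 3: two gambles.} Let $I_1=[t,t+\eps/2)$ and $I_2=[t+\eps/2,T]$. For a constant $\lambda>0$, put
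$$
w^1=\frac\lambda{\sqrt\eps}\one_{\Omega_\eps}\one_{I_1}B,\qquad w^2=-\frac\lambda{\sqrt\eps}\one_{\Omega_\eps}\one_{I_2}B .
$$
Let $\widetilde G^i\in\X_t$ start from $0$ with control $w^i$. By \eqref{iso}, $\|\widetilde G^i\|_*\le K\lambda$. So we can fix $\lambda$, independently of $\eps$, such that $\PP(\max|\widetilde G^i|\ge1/2)\le p/8$ for $i=1,2$. Define
$$
\sigma_i=\inf\{s\in[t,T]:|\widetilde G^i_s|\ge V_s^+\},\qquad\inf\emptyset=\infty .
$$
By continuity, $|\widetilde G^i_{\sigma_i}|=V^+_{\sigma_i}$ on $\{\sigma_i\le T\}$. Let $G^i\in\X_t$ be equal to $\widetilde G^i$ before $\sigma_i$, and to $\sgn(\widetilde G^i_{\sigma_i})V^+$ from $\sigma_i$ on. With $\bar w^i_s=w^i_s\one_{\{s<\sigma_i\}}$, we have
\begin{equation}\label{gamble}
G^i_t=0,\qquad|G^i|\le V^+,\qquad|u^{G^i}-\bar w^i|\le|u^{V^+}| .
\end{equation}

Put $m_i=\|\bar w^i\|^2$, which is bounded uniformly in $\eps$. By \eqref{stay} and the choice of $\lambda$,
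$$
\liminf_{\eps\downarrow0}\PP\big(\Omega_\eps\cap\{\sigma_1=\sigma_2=\infty\}\big)\ge p/4 .
$$
By (B), there is a constant $b>0$ such that, for all small $\eps$, the event that $|B|\ge b$ almost everywhere on $[t,T]$ has probability at least $1-p/8$. Therefore
\begin{equation}\label{energy}
\liminf_{\eps\downarrow0}m_i\ge\lambda^2b^2p/16>0,\qquad i=1,2 .
\end{equation}
We have $\E\int(\bar w^1)'B\,ds=\sqrt\eps\,m_1/\lambda$ and $\E\int(\bar w^2)'B\,ds=-\sqrt\eps\,m_2/\lambda$. The other drift terms of $G^i$ are controlled by \eqref{small} and \eqref{gamble}. Thus
\begin{equation}\label{meanG}
\E G^1_T=\frac{m_1}\lambda\sqrt\eps+o(\sqrt\eps),\qquad\E G^2_T=-\frac{m_2}\lambda\sqrt\eps+o(\sqrt\eps).
\end{equation}

\textbf{Step 4: the perturbation.} By \eqref{meanV}, \eqref{energy} and \eqref{meanG}, for small $\eps$ the mean of $V_T^+-V_T^-+G_T^i$ is positive for $i=1$ and negative for $i=2$. Choose $\alpha=\alpha(\eps)\in(0,1)$ so that
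$$
Y=V^+-V^-+\alpha G^1+(1-\alpha)G^2
$$
satisfies $\E Y_T=0$. Note that $Y_t=0$ and $-V_T^-\le Y_T\le2V_T^+$. Put $c=\min(a/2,g_0/4)$ and $v^\eps=c\,u^Y\one_{[t,T]}$.

Up to a term whose norm is $o(1)$, the control $u^Y$ equals $\alpha\bar w^1+(1-\alpha)\bar w^2$. These two summands have disjoint supports, so the squared norm of their sum is
$$
\alpha^2m_1+(1-\alpha)^2m_2\in\big[\tfrac12\min(m_1,m_2),\ \max(m_1,m_2)\big].
$$
This proves the bounds on $\|v^\eps\|$.

It remains to show that $\xi=X_T^{x,u+v^\eps}=X_T+cY_T$ satisfies $\xi\preceq\mu$. It has the same mean as $X_T$. By \eqref{room},
$$
X_T\wedge k_-\le\xi\le X_T\vee k_+ .
$$
For $y\le k_-$, this gives $(y-\xi)^+\le(y-X_T)^+$, so $\psi_\xi(y)\le\psi_{X_T}(y)\le\psi_\mu(y)$. For $y\ge k_+$, it gives $(\xi-y)^+\le(X_T-y)^+$, and the equality of the means leads to the same conclusion. For $y\in[k_-,k_+]$ and small $\eps$, \eqref{meanV} yields
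$$
\psi_\xi(y)-\psi_{X_T}(y)\le c\,\E|Y_T|\le c\,(2\E V_T^++\E V_T^-)\le4c\le g(y).
$$
Thus $\psi_\xi\le\psi_\mu$ everywhere.
\end{proof}

\begin{Theorem}\label{main}
Suppose that assumptions (A) and (B) hold.
\begin{itemize}
\item[(i)] If the bond is pulled to par, then properties (a)--(d) of Corollary \ref{equiv} hold for every $x\in\R$. Moreover, for $\mu\in\widehat\cR(x)$, the controls with $\Law(X_T^{x,u})=\mu$ contain a dense $G_\delta$ subset of
$$
\mathcal C=\{u\in\Pi:X_T^{x,u}\preceq\mu\}
$$
for the weak topology.
\item[(ii)] If properties (a)--(d) hold for every $x\in\R$, then $\underline P_t\to1$ in probability. If in addition the bond is super-replicable, then also $\overline P_t\to1$ in probability.
\end{itemize}
In particular, when the bond is super-replicable, (a)--(d) hold for every $x$ if and only if \eqref{par} holds.
\end{Theorem}
\begin{proof}
(i) Let $\mu\in\widehat\cR(x)$. The set $\mathcal C$ is nonempty, convex and closed, and it is bounded by \eqref{iso}. In the weak topology it is therefore a compact Hausdorff space. For rational $q>0$, the set $\mathcal C_q=\{u\in\mathcal C:\|u\|\le q\}$ is closed in this space, so its boundary is closed and nowhere dense. By Baire's theorem, the complement $\mathcal G$ of the union of these boundaries is a dense $G_\delta$ subset of $\mathcal C$.

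Let $u\in\mathcal G$, and let $u_j\in\mathcal C$ converge weakly to $u$. For every rational $q>\|u\|$, the point $u$ is interior to $\mathcal C_q$. Hence $\limsup_j\|u_j\|\le\|u\|$, and $u_j\to u$ in norm.

Suppose that $\Law(X_T^{x,u})\ne\mu$, and take $v^\eps$ from Lemma \ref{perturb}. These controls are bounded and supported in $[T-\eps,T]$, so they converge weakly to zero. Thus $u+v^\eps\in\mathcal C$ converges to $u$ weakly but not in norm, which is a contradiction. So every $u\in\mathcal G$ reaches $\mu$, and (a) holds.

(ii) The fair coin toss $\frac12(\delta_{-1}+\delta_1)$ is a mean-preserving spread of $\delta_0\in\cR(0)$. Hence some $X\in\X_0$ has $|X_T|=1$. The state $\sgn(X_t)X\in\X_t$ has terminal value at most $1$, so $\underline P_t\ge|X_t|$. Since $|X_t|\to1$, \eqref{between} gives $\underline P_t\to1$.

Now suppose that $\xi=X_T^{x,u}\ge1$ for some $x$ and $u$. For $\kappa\in(0,1)$, the distribution
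$$
(1-\kappa)\delta_1+\kappa\Law\Big(1+\frac{\xi-1}\kappa\Big)
$$
is a mean-preserving spread of $\xi$, by Jensen's inequality. So some $N\in\X_0$ has $N_T\ge1$ and $\PP(N_T=1)\ge1-\kappa$. We have $\overline P_t\le N_t$ and $N_t\to N_T$. As $\kappa$ is arbitrary, \eqref{between} gives $\overline P_t\to1$ in probability.
\end{proof}

\begin{remark}\label{stable}
If the bond is replicable, all three quantities in \eqref{between} agree, so \eqref{par} holds. This covers $m=n$, where the replicating state is $1/h$ with $h$ from \cite[Lemma 3.1]{CHL}.

Condition \eqref{par} is also unchanged when $A$ is replaced by $A+\widetilde A$, where $\int_0^T\widetilde A_s^2ds$ is a bounded random variable. Indeed, multiplication by $\exp(\int_t^\cdot\widetilde A\,ds)$ maps the old space $\X_t$ onto the new one, and this factor lies between $e^{-K\sqrt{T-t}}$ and $e^{K\sqrt{T-t}}$. So a bounded unhedgeable part of the rate never affects \eqref{par}.
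\end{remark}

\begin{remark}
Assumption (B) cannot be dropped from Theorem \ref{main}(i). Let $m=1$, $n=2$, $A=0$, $C=0$, $D=(1,0)$, and $0=t_0<t_1<\cdots\uparrow T$. Let $\tau$ be the first $j\ge1$ with $W^2_{t_j}-W^2_{t_{j-1}}>j\sqrt{t_j-t_{j-1}}$. Then $\PP(\tau=\infty)>0$. Let $B=1$ on $(t_\tau,t_{\tau+1}]$ if $\tau<\infty$, and $B=0$ otherwise.

Maximize $\E X_T$ subject to $X_0=1/2$ and $0\le X_T\le1$. The process $ZX$ remains a martingale if the whole path of $W^2$ is added to the filtration. Given this path, the mean of $X_T$ is $1/2$ on $\{\tau=\infty\}$. On $\{\tau=j\}$, by the Neyman--Pearson lemma, it is largest only for the indicator of $\{W^1_{t_{j+1}}-W^1_{t_j}+t_{j+1}-t_j>0\}$. These indicators are attained by a control that waits until $t_\tau$. So every maximizer equals them on $\{\tau<\infty\}$, and therefore has $X_{t_j}=1/2$ on $\{j<\tau<\infty\}$. On $\{\tau>j\}$ this event has positive conditional probability given $\F_{t_j}$, so $X_{t_j}=1/2$ on all of $\{\tau>j\}$. Hence every maximizer has $X_T=1/2$ on $\{\tau=\infty\}$. The distribution on $\{0,1\}$ with the maximal mean thus lies in $\widehat\cR(1/2)$ but not in $\cR(1/2)$.
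\end{remark}

\section{Connection with the robust control problem}\label{s4}

For $\theta>0$ and $\xi\in L^2$, the MV and MMV functionals are
$$
\mathsf U_\theta(\xi)=\E\xi-\frac\theta2\Var\xi,\qquad
\mathsf V_\theta(\xi)=\inf\Big\{\E\Big[\Lambda\Big(\xi+\frac{\Lambda-1}{2\theta}\Big)\Big]:\Lambda\in L^2,\ \Lambda>0,\ \E\Lambda=1\Big\}.
$$
The robust control problem of \cite{HSX,CHL} is $\sup_{u\in\Pi}\mathsf V_\theta(X_T^{x,u})$. The \emph{monotone hull} of a criterion $\Phi:\mathcal P_2\to[-\infty,\infty)$ is
$$
\Phi^\uparrow(\xi)=\sup\{\Phi(\zeta):\zeta\in L^2,\ \zeta\le\xi\}.
$$
We use the following facts from \cite{MMRT,CMMR,C}:
\begin{equation}\label{MMV}
\mathsf V_\theta(\xi)=\mathsf U_\theta^\uparrow(\xi)=\max_{\gamma\in\R}\Big\{\gamma-\frac1{2\theta}-\frac\theta2\E\big[((\gamma-\xi)^+)^2\big]\Big\},
\end{equation}
the maximizer is determined by $\E(\gamma-\xi)^+=1/\theta$, and $\mathsf V_\theta(\xi)=\mathsf U_\theta(\xi)$ if and only if $\xi-\E\xi\le1/\theta$.

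We say that $\Phi$ is \emph{nondecreasing in cash} if $\Phi(\zeta+c)\ge\Phi(\zeta)$ for all $\zeta\in L^2$ and all constants $c\ge0$. This includes the mean minus an arbitrary function of the centered distribution. The next proof combines Theorem \ref{main} with stopping at a level, a device familiar from the study of the variance-optimal measure \cite{DS}.

\begin{Theorem}\label{hull}
Suppose that assumptions (A) and (B) hold and that $x\ne0$. The following are equivalent.
\begin{itemize}
\item[(i)] The bond is replicable.
\item[(ii)] Whenever $\zeta\in L^2$ and $\zeta\le X_T^{x,u}$ for some $u\in\Pi$, there is a constant $c\ge0$ such that $\Law(\zeta+c)\in\cR(x)$.
\item[(iii)] For every criterion $\Phi$ on $\mathcal P_2$ that is nondecreasing in cash,
$$
\sup_{u\in\Pi}\Phi(X_T^{x,u})=\sup_{u\in\Pi}\Phi^\uparrow(X_T^{x,u}),
$$
and every optimal control for $\Phi$ is optimal for $\Phi^\uparrow$.
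\item[(iv)] The MMV and MV problems have the same value for an unbounded set of $\theta$.
\end{itemize}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) also hold for $x=0$.
\end{Theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $P\in\X_0$ satisfy $P_T=1$. Then $P>0$ by \eqref{mart}. Put $X=X^{x,u}$ and $\ell_0=x/P_0$. By Theorem \ref{main} and Remark \ref{stable}, it is enough to find $c\ge0$ with $\Law(\zeta+c)\in\widehat\cR(x)$. If $\E\zeta\le\ell_0$, take $c=\ell_0-\E\zeta$ and use the reachable constant $\ell_0$. If $\E\zeta=\E X_T$, then $\zeta=X_T$ and we take $c=0$. So let $\ell_0<\E\zeta<\E X_T$.

For $\ell\ge\ell_0$, switch from $X$ to $\ell P$ when they first meet. With $M=\max_{[0,T]}X/P$, the resulting terminal state is
$$
\xi_\ell=\ell\,\one_{\{M\ge\ell\}}+X_T\one_{\{M<\ell\}},\qquad X_T\wedge\ell\le\xi_\ell\le\ell .
$$
The map $\ell\mapsto\xi_\ell$ is left-continuous, with right limits $\xi_{\ell+}\le\xi_\ell$. By \eqref{mart} and dominated convergence, $\E[Z_T\xi_{\ell+}]=x=\E[Z_T\xi_\ell]$, so $\xi_{\ell+}=\xi_\ell$ almost surely. Hence $\ell\mapsto\E\xi_\ell$ is continuous. It equals $\ell_0$ at $\ell_0$ and exceeds $\E\zeta$ for large $\ell$. Choose $\ell$ with $\E\xi_\ell=\E\zeta$.

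For $y\le\ell$ we have $(y-\xi_\ell)^+\le(y-X_T)^+\le(y-\zeta)^+$. For $y>\ell$ we have $\psi_{\xi_\ell}(y)=y-\E\zeta\le\psi_\zeta(y)$. Thus $\xi_\ell\preceq\zeta$, and $c=0$ works.

(ii)$\Rightarrow$(iii). If $\zeta\le X_T^{x,u}$, then $\Phi(\zeta)\le\Phi(\zeta+c)\le\sup_{v\in\Pi}\Phi(X_T^{x,v})$. Together with $\Phi\le\Phi^\uparrow$, this gives both claims.

(iii)$\Rightarrow$(iv) follows from \eqref{MMV}.

(iv)$\Rightarrow$(i). The functional $\mathsf U_\theta$ is concave and continuous, and by \eqref{mean} it is coercive on the closed affine space of terminal states. So it has a maximizer $\xi^\theta$ there. Comparison with the control $u=0$ gives $\Var\xi^\theta\le K(1+\sqrt{\Var\xi^\theta})$ for $\theta\ge1$. These maximizers are therefore bounded in $L^2$.

If the two values agree at $\theta$, then $\mathsf V_\theta(\xi^\theta)=\mathsf U_\theta(\xi^\theta)$. Hence $\xi^\theta-\E\xi^\theta\le1/\theta$, which implies $\E|\xi^\theta-\E\xi^\theta|\le2/\theta$. A weak limit point as $\theta\to\infty$ along such values is thus a constant $c$, and it is reachable from $x$. Since $c\,\E Z_T=x\ne0$, division by $c$ replicates the bond.
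\end{proof}

For the existence of an optimal control in the robust problem, a one-sided hedge is enough.

\begin{Theorem}\label{existence}
Under assumption (A), if the bond is super-replicable, then the robust control problem has an optimal control in $\Pi$ for all $x\in\R$ and $\theta>0$.
\end{Theorem}
\begin{proof}
Let $(u_j,\gamma_j)$ be a maximizing sequence for the expression in braces in \eqref{MMV}, with $\xi=X^j_T$ and $X^j=X^{x,u_j}$. Put $s_j=\|(\gamma_j-X^j_T)^+\|_2$. By \eqref{mart}, $\gamma_j\E Z_T-x\le\|Z_T\|_2\,s_j$. Also, $\gamma_j-\theta s_j^2/2$ is bounded from below. It follows that $s_j$ and $\gamma_j$ are bounded.

A large multiple $N$ of a super-replicating state satisfies $N_0\ge x$ and $N_T\ge\sup_j\gamma_j$. Switch from $X^j$ to $N$ when they first meet. This does not increase $(\gamma_j-X^j_T)^+$, and it ensures that $X_T^j\le N_T$. The new terminal states are bounded in $L^2$. The objective is concave and continuous in $(\xi,\gamma)$, so a weak limit point is a maximizer. It is reachable by Lemma \ref{state}.
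\end{proof}

\section{Some applications}\label{s5}

Consider a market with a bank account paying the rate $r$, and $m$ stocks with excess returns $B$ and volatility matrix $D$. If $u$ is the vector of amounts invested in the stocks, the wealth satisfies
\begin{equation}\label{wealth}
dX_t=(r_tX_t+u_t'B_t)\,dt+u_t'D_t\,dW_t .
\end{equation}
This is \eqref{SDE} with $A=r$ and $C=0$.

\subsection{Application to portfolio selection with a rate bounded from below}

Here a single distribution decides the question for all others.

\begin{corollary}\label{coin}
Suppose that \eqref{wealth} satisfies (A) and (B), and that $r$ is bounded from below. The following are equivalent.
\begin{itemize}
\item[(i)] Properties (a)--(d) of Corollary \ref{equiv} hold for every initial capital.
\item[(ii)] The fair coin toss $\frac12(\delta_{-1}+\delta_1)$ is reachable from zero capital.
\item[(iii)] The infimum $\inf_{u\in\Pi}\E[(|X_T^{0,u}|-1)^2]$ is attained.
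\item[(iv)] $\underline P_t\to1$ in probability as $t\uparrow T$.
\end{itemize}
They all hold if $r$ is bounded.
\end{corollary}
\begin{proof}
Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). The infimum in (iii) is zero by Lemma \ref{closure}(ii). So (iii) gives a state with $|X_T|=1$, and (iv) follows as in the proof of Theorem \ref{main}(ii). If $r\ge-K$, holding the bank account shows that $\overline P_t\le e^{K(T-t)}$. Hence (iv) implies \eqref{par}, and (i) follows from Theorem \ref{main}. The last claim follows from Remark \ref{stable}, since the bond is replicable when $r=0$.
\end{proof}

We evaluate this condition in a family of short-rate models. Let $m=1$, $n=2$, $D=(1,0)$, and let $B\ne0$ be constant. For $\rho\in[-1,1]$, put
\begin{equation}\label{rate}
r_t=f(S_t),\qquad S=\rho W^1+\sqrt{1-\rho^2}\,W^2 .
\end{equation}
Here $f:\R\to[0,\infty)$ is lower semicontinuous and $\sup_y\int_y^{y+1}f(z)^2dz<\infty$. The expected occupation density of Brownian motion up to time $T$ is bounded and has Gaussian tails. So $\|r\|_{\mathrm{BMO}}<\infty$ by the strong Markov property. An unbounded example is $f(y)=|y|^{-1/4}$, with $f(0)=0$.

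\begin{corollary}\label{factor}
In the model \eqref{rate}, the properties in Corollary \ref{coin} hold if and only if $f$ is bounded or $|\rho|=1$. If $f$ is unbounded and $|\rho|<1$, then zero is the only bounded terminal wealth, whatever the initial capital.
\end{corollary}
\begin{proof}
The case of bounded $f$ is in Corollary \ref{coin}. If $|\rho|=1$, the model is complete for the filtration of $W^1$, so the bond is replicable by Remark \ref{stable}.

Let $f$ be unbounded and $|\rho|<1$. Fix $t<T$ and $M>0$. By lower semicontinuity, $f>M$ on some interval $(y_0-a,y_0+a)$. For $j\ge1$, define the bounded process $\nu$ by
$$
-\rho B+\sqrt{1-\rho^2}\,\nu=-j\sgn(S-y_0).
$$
Let $\E^j$ be the expectation under the Girsanov measure with kernel $\eta=(-B,\nu)'$. Under this measure $S$ has drift $-j\sgn(S-y_0)$, and It\^o's formula for $(S-y_0)^2$ gives
$$
2j\,\E^j_t\int_t^T|S_s-y_0|\,ds\le(S_t-y_0)^2+T .
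$$
Let $\ell$ be the time that $S$ spends outside $(y_0-a,y_0+a)$ during $[t,T]$. Then $\E^j_t[\ell]\to0$ as $j\to\infty$. If $X\in\X_t$ and $X_T\le1$, then \eqref{mart} yields
$$
X_t\le\E^j_t\Big[e^{-\int_t^Tr_sds}\Big]\le\E^j_t\big[e^{-M(T-t-\ell)}\big]\le e^{-M(T-t)}+M\,\E^j_t[\ell].
$$
Letting $j\to\infty$ and then $M\to\infty$, we get $X_t\le0$. Hence $\underline P_t=0$ for all $t<T$. If $X_T$ is bounded, apply this to small multiples of $X$ and $-X$. We obtain $X_t=0$ for all $t<T$, and so $X_T=0$.
\end{proof}

\subsection{Application to MMV portfolio selection with a rate unbounded from below}

By Theorem \ref{existence}, an optimal MMV portfolio exists whenever (A) holds and $r$ is bounded from below. It also exists for every BMO rate in a complete market, as in \cite{CHL}. The MV problem always has a solution under (A), as we saw in the proof of Theorem \ref{hull}. The same is not true of the MMV problem.

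\begin{Theorem}\label{nonexistence}
There is a market \eqref{wealth} with one stock and two Brownian motions that satisfies (A), and a constant $K$, such that the MMV problem has no optimal control in $\Pi$ whenever $\theta x>K$.
\end{Theorem}
\begin{proof}
\textbf{Step 1: the market.} Let $T=3$, $B=0$ and $D=(1,0)$. Let $J$ be a function of $W^2_1$ with $\PP(J=j)=2^{-j}$ for $j\ge1$. Let $H=\{W^1_2-W^1_1>a_J\}$, where the constants $a_j$ are chosen so that $\PP(H\mid J)=2^{-J}$. With $f(y)=|y|^{-1/4}$ and $f(0)=0$, put
$$
r_t=-\one_H\one_{(2,3]}(t)\,f(W_t^2-W_2^2),\qquad\Gamma=\exp\Big(-\int_2^3f(W_t^2-W_2^2)\,dt\Big).
$$
As above, $r$ is in BMO. The variable $\Gamma\in(0,1)$ is independent of $\F_2$. Its essential infimum is $0$, because Brownian motion stays in any given neighbourhood of the origin with positive probability.

\textbf{Step 2: reduction.} The process $W^1$ remains a Brownian motion when the path of $W^2$ is added to the filtration. Since $r\le0$, every wealth process starting from $x$ therefore satisfies
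$$
\E[X_2\mid J]=x,\qquad\E[X_3\mid\F_2,\Gamma]=(\one_{H^c}+\Gamma\one_H)X_2 .
$$
Consequently $\E[X_2\mid J,\one_H]=x+c_J(\one_H-2^{-J})$ for some constants $c_j$. Square integrability of $X_2$ gives $\sum_j4^{-j}c_j^2<\infty$. Thus
\begin{equation}\label{form}
\xi=\E[X_3\mid J,\one_H,\Gamma]=y_J\one_{H^c}+z_J\Gamma\one_H,\qquad y_j=x-2^{-j}c_j,\quad z_j=x+(1-2^{-j})c_j ,
\end{equation}
and $y_j\to x$. Conversely, every variable of this form with $\sum_j4^{-j}c_j^2<\infty$ is reached by trading only during $[1,2]$.

\textbf{Step 3: the contradiction.} Let $x>0$ and suppose that an optimal control exists. By \eqref{MMV} and Jensen's inequality, some $\xi$ of the form \eqref{form} is optimal. Let $\gamma$ be the corresponding maximizer in \eqref{MMV}, so that $\E(\gamma-\xi)^+=1/\theta$. Differentiation with respect to $c_j$ gives
\begin{equation}\label{foc}
\E\big[\Gamma(\gamma-z_j\Gamma)^+\big]=(\gamma-y_j)^+,\qquad j\ge1 .
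\end{equation}
Suppose that $\gamma\le0$. Since $\max(y_j,z_j)\ge x>0$, one side of \eqref{foc} vanishes, and hence both do. Then $\xi\ge\gamma$, which contradicts $\E(\gamma-\xi)^+=1/\theta$. So $\gamma>0$.

The left side of \eqref{foc} is now positive, because $\Gamma$ takes arbitrarily small values. Thus $y_j<\gamma$ for all $j$, and $\gamma\ge x$. Restricting to $\{J=1\}$, we obtain
$$
\frac1\theta\ge\E(x-\xi)^+\ge\frac14\Big((x-y_1)^++\E(x-z_1\Gamma)^+\Big)\ge\frac x4\,\E(1-2\Gamma)^+ .
$$
The last inequality holds because $y_1+z_1=2x$, so that either $y_1<0$ or $z_1\le2x$. The theorem follows with $K=4/\E(1-2\Gamma)^+$.
\end{proof}

\end{document}
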